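\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Cs}{C_{\textup{stab},j}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A short proof of the norm and field of values bounds\\
for the one-level SORAS preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of [M.~Bonazzoli, X.~Claeys, F.~Nataf, and P.-H.~Tournier, \emph{J.~Sci.~Comput.}, 2021] on the one-level SORAS (Symmetrized Optimized Restricted Additive Schwarz) preconditioner for possibly non-self-adjoint or indefinite matrices. The theorem assumes that the local and global matrices agree where the partition of unity is non-zero, together with estimates on the overlap, the partition of unity, the local stability and two commutators. It bounds the norm of the preconditioned matrix and, when the commutators are small enough, keeps its field of values away from the origin. We read both bounds off one factorization of the preconditioned matrix. Under the same assumptions, this gives the same upper bound and a sharper lower bound. The factorization also yields a second lower bound that needs two assumptions fewer.

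\medskip\noindent
\textbf{Keywords} Domain decomposition $\cdot$ SORAS preconditioner $\cdot$ non-self-adjoint problems $\cdot$ indefinite problems $\cdot$ field of values

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65N55 $\cdot$ 65F08 $\cdot$ 65F10
\end{abstract}

\section{Introduction}

Finite element models of time-harmonic waves or of convective transport lead to linear systems that are not symmetric positive definite (SPD). They are commonly solved by preconditioned GMRES, whose convergence cannot be predicted from eigenvalues alone~\cite{GPS}. A standard alternative is to bound the norm of the preconditioned matrix and to separate its field of values from the origin~\cite{EES}. For domain decomposition methods this is usually done in an energy inner product, which corresponds to weighted GMRES~\cite{Essai}.

The preconditioner studied here was proposed for the Helmholtz equation by Kimn and Sarkis (\cite{KS}, 2007), under the name OBDD-H. The name SORAS (\emph{Symmetrized Optimized Restricted Additive Schwarz}) is due to Haferssas, Jolivet and Nataf (\cite{HJN}, 2015), who treated a two-level version for SPD problems. Norm and field of values bounds for the one-level method were proved by Graham, Spence and Zou (\cite{GSZ}, 2020) for the Helmholtz equation with absorption, and extended to variable coefficients in~\cite{GGS}. Bonazzoli, Claeys, Nataf and Tournier (\cite{BCNT}, 2021) turned the argument of~\cite{GSZ} into a theorem on generic matrices, \cite[Theorem~3.1]{BCNT}. Their proof is the only one of this theorem that we know. It derives two estimates for the local solutions and sums over the subdomains to get the upper bound. For the lower bound it expands a quadratic form into three sums, each with its own chain of inequalities.

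Here we prove the whole theorem by a few lines of matrix algebra. We factor the preconditioned matrix into a restriction, a block diagonal matrix and an extension. The upper bound is the product of the three norms. Under the additional assumptions made for the lower bound, the extension may be replaced by the adjoint of the restriction. The preconditioned matrix is then a Gram matrix plus a remainder, whose norm is again bounded by a product of three norms. The resulting lower bound holds for the real part of the field of values, and it no longer contains the product of the two commutator constants that appears in~\cite{BCNT}. The proof uses only elementary properties of operator norms and adjoints. The ideas that it shares with earlier work are identified in \S\ref{subsec:proof}.

Section~\ref{sec:setting} defines the preconditioner and the norms. Section~\ref{sec:theory} contains the theorem and its proof, followed by a comparison with earlier arguments and by a variant that needs fewer assumptions. In section~\ref{sec:rcd} this variant is illustrated on the coercive reaction-convection-diffusion problem of~\cite{BCNT}.

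\section{Setting}
\label{sec:setting}

We follow the notation of~\cite{BCNT}. Let $A$ be a complex $n\times n$ matrix, which in applications discretizes a problem on a domain $\Omega$ covered by overlapping subdomains $\Omega_1,\dots,\Omega_N$. Neither self-adjointness nor definiteness is required. The subdomain $\Omega_j$ carries $n_j$ of the unknowns, and comes with
\begin{itemize}
\item the Boolean $n_j\times n$ \emph{restriction} matrix $R_j$ that selects these unknowns, whose transpose $R_j^T$ is the \emph{extension} by zero;
\item a real non-negative diagonal $n_j\times n_j$ matrix $D_j$, these matrices forming a \emph{partition of unity}: $\sum_{j=1}^N R_j^TD_jR_j=I$;
\item a complex $n_j\times n_j$ \emph{local matrix} $B_j$, typically built with Robin-type transmission conditions.
\end{itemize}
When the $B_j$ are invertible, the one-level SORAS preconditioner is
\[
M^{-1}\coloneqq\sum_{j=1}^N R_j^TD_jB_j^{-1}D_jR_j .
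\]
Write $(\bV,\bW)\coloneqq\bW^*\bV$, and $(\bV,\bW)_G\coloneqq(G\bV,\bW)$ for a Hermitian positive definite matrix $G$. We fix such matrices $F_\Omega$ on $\mathbb{C}^n$ and $F_{\Omega_j}$ on $\mathbb{C}^{n_j}$, and denote the associated norms by $\norm{\cdot}_\Omega$ and $\norm{\cdot}_{\Omega_j}$.

Matrices without a subdomain index refer to the product space $\mathbb{C}^{n_1}\times\dots\times\mathbb{C}^{n_N}$. Thus $R\bV\coloneqq(R_j\bV)_{j=1}^N$, and $D$, $B$, $F$ are block diagonal with blocks $D_j$, $B_j$, $F_{\Omega_j}$, so that
\begin{equation}
\label{eq:block}
R^TDR=I,\qquad M^{-1}=R^TDB^{-1}DR .
\end{equation}
The product space has the inner product $(\cdot,\cdot)_F$, with norm $\norm{\bW}_F^2=\sum_{j}\norm{\bW^j}_{\Omega_j}^2$. \emph{Operator norms $\norm{\cdot}$ and adjoints ${}^\dagger$ are always taken in the weighted inner products.} In particular
\[
R^\dagger=F_\Omega^{-1}R^TF,\qquad D^\dagger=F^{-1}DF .
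\]
Recall that $\norm{R^\dagger}=\norm{R}$, and that the norm of a block diagonal matrix is the largest of the norms of its blocks.

\section{General theory}
\label{sec:theory}

The weighted field of values of $M^{-1}A$ consists of the numbers $(F_\Omega\bV,M^{-1}A\bV)$ with $\norm{\bV}_\Omega=1$. Below, $[P,Q]\coloneqq PQ-QP$, and $\max_j$ runs over $j=1,\dots,N$.

\begin{theorem}
\label{thm:main}
Let $\Lambda_0$, $\Lambda_1$, $C_{D,j}$, $C_{DB,j}$, $\Cs$ be positive constants. Assume that, for all $\bV\in\mathbb{C}^n$ and all $\bU^j,\bV^j,\bW^j\in\mathbb{C}^{n_j}$, $j=1,\dots,N$,
\begin{align}
D_jR_jA&=D_jB_jR_j, \label{eq:DAB}\\
\Bigl\lVert\sum_{j=1}^N R_j^T\bW^j\Bigr\rVert_\Omega^2&\le\Lambda_0\sum_{j=1}^N\norm{\bW^j}_{\Omega_j}^2, \label{eq:L0}\\
\sum_{j=1}^N\norm{R_j\bV}_{\Omega_j}^2&\le\Lambda_1\norm{\bV}_\Omega^2, \label{eq:L1}\\
\norm{D_j\bW^j}_{\Omega_j}&\le C_{D,j}\norm{\bW^j}_{\Omega_j}, \label{eq:CD}\\
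\lvert([D_j,B_j]\bV^j,\bW^j)\rvert&\le C_{DB,j}\norm{\bV^j}_{\Omega_j}\norm{\bW^j}_{\Omega_j}, \label{eq:CDB}\\
\norm{\bU^j}_{\Omega_j}&\le\Cs\max_{\bW^j\ne0}\frac{\lvert(B_j\bU^j,\bW^j)\rvert}{\norm{\bW^j}_{\Omega_j}}. \label{eq:stab}
\end{align}
Then
\begin{equation}
\label{eq:upper}
\boxed{\;\norm{M^{-1}A}\le\sqrt{\Lambda_0\Lambda_1}\,\max_j\{C_{D,j}(\Cs C_{DB,j}+C_{D,j})\}.\;}
\end{equation}
Assume further that, with positive constants $C_{DF,j}$, for all $j$ and all $\bV^j,\bW^j\in\mathbb{C}^{n_j}$,
\begin{align}
D_jR_jF_\Omega&=D_jF_{\Omega_j}R_j, \label{eq:DF}\\
\lvert([D_j,F_{\Omega_j}]\bV^j,\bW^j)\rvert&\le C_{DF,j}\norm{\bV^j}_{\Omega_j}\norm{\bW^j}_{\Omega_j}. \label{eq:CDF}
\end{align}
Then
\begin{equation}
\label{eq:lower}
\boxed{\;\min_{\bV\ne0}\frac{\re(F_\Omega\bV,M^{-1}A\bV)}{\norm{\bV}_\Omega^2}\ge\frac1{\Lambda_0}-\Lambda_1\max_j\{C_{D,j}(\Cs C_{DB,j}+C_{DF,j})\},\;}
\end{equation}
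and in particular
\begin{multline}
\label{eq:lowerBCNT}
\min_{\bV\ne0}\frac{\lvert(F_\Omega\bV,M^{-1}A\bV)\rvert}{\norm{\bV}_\Omega^2}\ge\frac1{\Lambda_0}-\Lambda_1\max_j\{C_{D,j}\Cs C_{DB,j}\}\\
-\Lambda_1\max_j\{C_{DF,j}(\Cs C_{DB,j}+C_{D,j})\}.
\end{multline}
\end{theorem}

\begin{remark}
The assumptions are those of \cite[Theorem~3.1]{BCNT}, with the same numbers. There, the identities \eqref{eq:DAB} and \eqref{eq:DF} are written in an equivalent form with arbitrary test vectors. The conclusions of that theorem are exactly \eqref{eq:upper} and \eqref{eq:lowerBCNT}.
\end{remark}

\begin{proof}
By \eqref{eq:stab} each $B_j$ is injective, hence invertible. Set $E\coloneqq B^{-1}[D,B]=B^{-1}DB-D$, with blocks $E_j$. Taking $\bU^j=E_j\bV^j$ in \eqref{eq:stab} and using \eqref{eq:CDB} gives $\norm{E_j}\le\Cs C_{DB,j}$. Since $DRA=DBR$ by \eqref{eq:DAB}, formula \eqref{eq:block} yields
\begin{equation}
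\label{eq:factor}
M^{-1}A=R^T\,D(D+E)\,R .
\end{equation}
Assumptions \eqref{eq:L0}--\eqref{eq:CD} say that $\norm{R^T}^2\le\Lambda_0$, $\norm{R}^2\le\Lambda_1$ and $\norm{D_j}\le C_{D,j}$. As $D(D+E)$ is block diagonal, taking norms in \eqref{eq:factor} proves \eqref{eq:upper}.

The conjugate transpose of \eqref{eq:DF} is $F_\Omega R^TD=R^TFD$, that is, $R^TD=R^\dagger D$. So \eqref{eq:factor} becomes
\begin{equation}
\label{eq:gram}
M^{-1}A=(DR)^\dagger(DR)+R^\dagger\bigl(DE+(D-D^\dagger)D\bigr)R .
\end{equation}
The quadratic form of the first term is $\norm{DR\bV}_F^2\ge\norm{\bV}_\Omega^2/\Lambda_0$, because $\bV=R^TDR\bV$. Since $F(D^\dagger-D)=[D,F]$, assumption \eqref{eq:CDF} says that $\norm{D_j-D_j^\dagger}\le C_{DF,j}$, so the second term has norm at most $\Lambda_1\max_j\{C_{D,j}(\Cs C_{DB,j}+C_{DF,j})\}$. This proves \eqref{eq:lower}. The maximum in \eqref{eq:lower} is at most the sum of the two maxima in \eqref{eq:lowerBCNT}, so \eqref{eq:lowerBCNT} follows.
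\end{proof}

\subsection{Comments on the proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

The simplification of the lower bound comes from keeping the two commutators apart. In~\cite{BCNT}, the matrix $D_j$ is first commuted with $F_{\Omega_j}$, and only then is the local solution $B_j^{-1}D_jR_jA\bV$ compared with $D_jR_j\bV$. The commutator $[D_j,F_{\Omega_j}]$ is therefore tested against the whole local solution. This calls for the auxiliary estimate \cite[(3.12)]{BCNT} and produces the term $C_{DF,j}\Cs C_{DB,j}$ in \eqref{eq:lowerBCNT}. In \eqref{eq:factor} the local solves are eliminated first: $M^{-1}A$ is the diagonal matrix $\sum_jR_j^TD_j^2R_j$ plus $R^TDER$. The commutator with $F$ then serves only to compare $D^2$ with $D^\dagger D$, a step in which neither $A$ nor $B$ appears. Moreover, \eqref{eq:gram} is an identity between matrices, so the whole remainder is handled by one operator norm and no sums over subdomains have to be estimated.

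Two ingredients, both reproved above, come from~\cite{BCNT} and go back to the analysis in~\cite{GSZ}. The bound on $E_j$ is the matrix form of \cite[(3.11)]{BCNT}, and the positive term $\norm{DR\bV}_F^2$ is bounded from below as in~\cite{BCNT}. The product space is the usual setting of the Fictitious Space lemma~\cite{Nep,DJN}, and weighted adjoints are used for non-symmetric Schwarz methods in~\cite{Galvis}. Nataf and Parolin \cite[\S\S2.3--2.4]{NP} bound $I-M^{-1}A$ by writing it as a sum of local operators on enlarged subdomains, which is close to our derivation of \eqref{eq:upper}. Finally, exchanging $D^2$ for $D^\dagger D$ at the price of a commutator is the idea behind the IMS localization formula \cite[\S3.1]{CFKS}. Our contribution is to obtain the theorem from \eqref{eq:factor} and \eqref{eq:gram}.

\subsection{Comments on the assumptions of Theorem~\ref{thm:main}}
\label{subsec:assumptions}

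The identity $R^TD=R^\dagger D$ shows that, under \eqref{eq:DF}, the restriction controls the extension on the range of $D$. One can therefore do without \eqref{eq:L0}. If the Gram matrix of $D^\dagger R$ is used in place of that of $DR$, the lower bound does not need \eqref{eq:CD} either.

\begin{proposition}
\label{prop:variant}
Assume \eqref{eq:DAB}, \eqref{eq:L1}, \eqref{eq:CDB}, \eqref{eq:stab}, \eqref{eq:DF} and \eqref{eq:CDF}, and set
$\varepsilon\coloneqq\max_j\{\Cs C_{DB,j}+C_{DF,j}\}$. Then
\begin{equation}
\label{eq:variant}
\boxed{\;\min_{\bV\ne0}\frac{\lvert(F_\Omega\bV,M^{-1}A\bV)\rvert}{\norm{\bV}_\Omega^2}\ge\frac1{\Lambda_1}-\varepsilon .\;}
\end{equation}
If \eqref{eq:CD} is also satisfied, then \eqref{eq:upper} holds with $\Lambda_1$ in place of $\sqrt{\Lambda_0\Lambda_1}$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the factorization \eqref{eq:factor}, the identity $R^TD=R^\dagger D$ and the bounds on $E_j$ and $D_j-D_j^\dagger$ were obtained without \eqref{eq:L0} and \eqref{eq:CD}. Hence
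\[
M^{-1}A=R^\dagger D(D+E)R,\qquad R^\dagger DR=I,\qquad\norm{D+E-D^\dagger}\le\varepsilon .
\]
The first identity gives the statement on the upper bound, since $\norm{R^\dagger}\norm{R}\le\Lambda_1$.

For \eqref{eq:variant} we may suppose $\varepsilon\le1/\Lambda_1$. Let $\norm{\bV}_\Omega=1$ and $\bY\coloneqq D^\dagger R\bV$. The second identity gives $1=(\bY,R\bV)_F\le\Lambda_1^{1/2}\norm{\bY}_F$. Furthermore,
\[
\re(F_\Omega\bV,M^{-1}A\bV)=\re\bigl(\bY,\bY+(D+E-D^\dagger)R\bV\bigr)_F
\ge\norm{\bY}_F\bigl(\norm{\bY}_F-\varepsilon\Lambda_1^{1/2}\bigr).
\]
The two factors on the right are at least $\Lambda_1^{-1/2}$ and $\Lambda_1^{-1/2}-\varepsilon\Lambda_1^{1/2}\ge0$, respectively, so their product is at least $1/\Lambda_1-\varepsilon$.
\end{proof}

The lower bound on $\norm{\bY}_F$ is the stable decomposition argument of the SPD theory~\cite{HJN,DJN}, applied to the matrices $F_\Omega$ and $F_{\Omega_j}$. The right-hand side of \eqref{eq:variant} is at least that of \eqref{eq:lower} whenever $\Lambda_1\le\Lambda_0$ and $\Lambda_1C_{D,j}\ge1$ for all $j$. Theorem~\ref{thm:main} requires no such relation between the constants.

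\section{The reaction-convection-diffusion equation}
\label{sec:rcd}

To measure the gain in Proposition~\ref{prop:variant}, we use the constants computed in \cite[\S4]{BCNT}. Nothing in section~\ref{sec:theory} depends on them. The problem considered there is
\[
c_0u+\dive(\mathbf{a}u)-\dive(\nu\nabla u)=f
\]
in a bounded polyhedron, with bounded real coefficients such that $\tilde c\coloneqq c_0+\frac12\dive\mathbf{a}$ and $\nu$ lie between positive constants. It is discretized by nodal finite elements. The local problems have Robin-type conditions with a bounded non-negative parameter, and the partition of unity vanishes on the interfaces. The matrices $F_\Omega$ and $F_{\Omega_j}$ represent $\int(\tilde c\,uv+\nu\nabla u\cdot\nabla v)$ over $\Omega$ and $\Omega_j$. All vectors are real, which changes nothing in the proofs above.

Under the regularity hypotheses of \cite[\S4]{BCNT} on the mesh, the subdomains and the partition of unity, \cite[Lemmas~4.7, 4.9, 4.11, 4.13, 4.14]{BCNT} give the six assumptions of Proposition~\ref{prop:variant}. They hold with $\Cs=1$, with $\Lambda_1$ the largest number of subdomains sharing a set of positive measure, and with the explicit $C_{DB,j}$, $C_{DF,j}$ listed in \cite[\S4.2]{BCNT}. By \eqref{eq:variant}, the field of values avoids the origin as soon as
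\[
\varepsilon=\max_j\{C_{DB,j}+C_{DF,j}\}<\frac1{\Lambda_1}.
\]
In the same list $C_{D,j}\ge\sqrt2$, and $\Lambda_0$ is the largest number of subdomains meeting a given one, itself included. With these values, the right-hand side of \eqref{eq:lowerBCNT} is at most $1/\Lambda_0-\sqrt2\,\Lambda_1\varepsilon$, so it can be positive only if
\[
\varepsilon<\frac1{\sqrt2\,\Lambda_0\Lambda_1}.
\]
The admissible size of the commutator constants thus grows by a factor of at least $\sqrt2\,\Lambda_0$.

\end{document}
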